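# A Short Proof of Competitive Exclusion in Evolutionary Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is retrained on its own users helps decide who those users will be. Saig and Rosenfeld proved that when retraining is exact, overall accuracy never falls, a stable population exists, and every stable population consists of one group. Their proof constructs a convex potential, classifies its maximizers, and applies the stability theory of potential games. We give a short, self-contained proof under the same assumptions. Its main step freezes the classifier at the state being examined, which reduces competitive exclusion to a fact about linear functions. The argument also identifies the stable states exactly: under every admissible dynamic, they are the strict Nash equilibria.

## 1 Introduction

Groups of users tend to grow when a prediction service works well for them. As they grow, they supply more of the training data, and the next model suits them better still. Saig and Rosenfeld [1] model this loop as an *evolutionary prediction game*, in which the fitness of a group is the accuracy it receives. Their main theorem concerns a learner that always finds the best classifier for the current population, and says that such a learner cannot support stable coexistence.

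The proof in [1] has three stages. It first uses convexity, subgradients and a projection to show that optimal accuracy is a potential for the game. It then classifies the local maximizers of the potential through an equivalence notion for groups. Finally, it imports results on potential games [2, Lemma 7.1.1 and Theorem 8.2.1] to pass from maximizers to dynamics. We ask how much of this is needed.

**Contributions.** We prove all four claims of the theorem from one inequality: a retrained classifier is at least as accurate as a frozen one. The first stage becomes a squeeze between two difference quotients. The second disappears, since the only function whose maximizers we examine is linear. The imported results are replaced by short direct arguments, so the proof relies only on elementary calculus and compactness. It also yields an exact test for stability, and shows that distinctness of the groups' classifiers is needed only for the existence claim.

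### 1.1 Related Work

**Retraining and participation.** The model, the theorem, and the use of overall accuracy as a Lyapunov function are due to [1], which contains the only earlier proof we know of. Hashimoto et al. [3] give a spectral condition for instability in a related retention model. Dean et al. [4] study groups of fixed size that choose among several learners. They use total risk as a potential, and show that asymptotically stable outcomes are segmented. Their strict-preference condition is a close analogue of our test.

**Evolutionary stability.** Sandholm [5, 2] develops the Lyapunov analysis of potential games. In general games, he proves that strict equilibria are locally stable when the correlation between growth and payoff is bounded away from zero [6]. Our Lemma 3 is an instance of the classical Lyapunov method used in this literature. Asymptotic stability is known to be equivalent to strictness for multi-population replicator dynamics [7], and for regularized learning in generic finite games [8]. Those results concern multilinear payoffs and particular dynamics, and do not cover the present setting.

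**Envelope arguments.** Inequality (1) below is the subgradient inequality of [1], and is also the defining property of a proper scoring rule [9]. Applying such an inequality in both directions to obtain a derivative is a standard device from mechanism design [10, 11].

## 2 Setting

**Population structure.** There are $K$ groups, and group $k$ has a distribution $D_k$ over labeled examples. A *state* is a vector $p$ of group shares in the probability simplex $\Delta$. The vertex $e_k$ is the state containing only group $k$. A classifier $h$ has accuracy $\mathrm{acc}_k(h)=\Pr_{D_k}[h(x)=y]$ on group $k$, and therefore accuracy $\sum_k p_k\,\mathrm{acc}_k(h)$ on the population $p$.

**Oracle retraining.** At each state $p$, the learner deploys a classifier $h_p$ of maximum accuracy in a class $\mathcal H$. As in [1], the maximum is assumed to be attained. Fitness and overall accuracy are

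$$F_k(p)=\mathrm{acc}_k(h_p),\qquad f(p)=p\cdot F(p).$$

A state is an *equilibrium* if every group in its support has maximum fitness. A *strict equilibrium* is a vertex $e_k$ with $F_j(e_k)<F_k(e_k)$ for all $j\ne k$.

**Dynamics.** The population follows $\dot p=V(p)$, where the coordinates of $V$ sum to zero. A *trajectory* is a solution $(p^t)_{t\ge0}$ in $\Delta$. As in any population dynamic, one starts from each state, but we do not need it to be unique. A *fixed point* is a zero of $V$. We assume:

- **(C)** $F$ and $V$ are continuous.
- **(P)** $V(p)\cdot F(p)>0$ whenever $V(p)\neq0$.
- **(R)** At a fixed point, all groups in the support have equal fitness.
- **(D)** No classifier is optimal for two different groups and equally accurate on both.

Conditions (C) and (P) are assumed in [1]. Condition (R) covers both families of dynamics allowed there. Under Nash stationarity, fixed points are equilibria. Under imitative dynamics, $V_k=p_kG_k$ with growth rates $G_k$ ordered exactly as the fitnesses, and at a fixed point $G_k=0$ throughout the support. Condition (D) follows from the assumption in [1] that the groups have distinct oracle classifiers (see Appendix B.1).

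**Outcomes.** Following [1, Section 2], a state is *stable* if it attracts its neighbors, meaning that every trajectory starting close enough converges to it. Otherwise it is *unstable*.

## 3 Competitive Exclusion by Freezing the Classifier

The accuracy of $h_p$ on another population $q$ is $q\cdot F(p)$. Since $h_q$ is optimal for $q$,

$$q\cdot F(p)\le f(q)\qquad\text{for all }p,q\in\Delta. \tag{1}$$

This inequality drives the whole proof.

**Theorem 1** (Saig and Rosenfeld [1, Theorem 1]). *Under oracle retraining, with (C), (P), (R) and (D):*

1. ***Accuracy:*** *$\frac{d}{dt}f(p^t)\ge0$ along every trajectory.*
2. ***Stability:*** *There is at least one stable equilibrium, and some games have several.*
3. ***Competitive exclusion:*** *Every stable equilibrium is supported on one group.*
4. ***Coexistence:*** *Some games have equilibria supported on two or more groups. All such equilibria are unstable.*

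We obtain the stability claims from the following characterization.

**Proposition 1.** *Under (C), (P) and (R), a state is stable if and only if it is a strict equilibrium.*

**Proof sketch.** Using (1) in both directions gives $\frac{d}{dt}f=V\cdot F$, so accuracy rises whenever the population moves. If $p$ attracts a different state $q$, then

$$q\cdot F(p)\le f(q)<f(p)=p\cdot F(p).$$

A stable state $p$ is therefore a strict local maximizer of the *linear* function $q\mapsto q\cdot F(p)$, which makes it a strict equilibrium. Conversely, near a strict equilibrium, accuracy peaks at the vertex and the population can rest nowhere else. The group with the highest attainable accuracy supplies such a vertex. Appendix A gives the complete proof.

**Extensions.** Only the existence of a stable equilibrium uses (D). Existence can fail without it, since a game of two identical groups has no strict equilibrium. Proposition 1 also holds, with the same proof, for the transformed fitness $aF_k-b_k$ with $a>0$, because this transformation preserves (1). Finally, Theorem 1 remains true if "stable" is read as asymptotically stable or as evolutionarily stable (Appendix B.2). Stability without attraction is a different notion, which we examine in Appendix B.3.

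**Interpretation.** A group can dominate stably exactly when the classifier trained on it alone serves every other group strictly worse. Training $K$ classifiers is thus enough to list all stable outcomes. The details of user behavior can affect which outcome is reached, but cannot change the list.

## 4 Discussion

Competitive exclusion comes from two facts that pull against each other. At a mixed equilibrium, the groups present are served equally well, so changing their proportions cannot lower the accuracy of an oracle learner. Yet a population can return to a state only from states of strictly lower accuracy. Within this class of dynamics, a learner with continuous fitness can therefore sustain stable coexistence only by violating (1). For some population, it must do better by training on a different one.

## Appendix A: Deferred Proofs

### A.1 Accuracy

**Lemma 1.** *Along every trajectory, $\frac{d}{dt}f(p^t)=V(p^t)\cdot F(p^t)\ge0$. Consequently:*

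*(a) If the trajectory converges to a state $p\neq p^0$, then $f(p^0)<f(p)$.*

*(b) The trajectory cannot stay forever in a compact set that has no fixed point.*

*Proof.* Applying (1) twice, with the roles of $p$ and $q$ exchanged, gives

$$(q-p)\cdot F(p)\;\le\; f(q)-f(p)\;\le\;(q-p)\cdot F(q). \tag{2}$$

Put $p=p^t$ and $q=p^{t+s}$, divide by $s$, and let $s\to0$. By (C), both outer terms tend to $V(p^t)\cdot F(p^t)$, which is nonnegative by (P).

In (a), the trajectory is not constant, so the derivative of $f$ is positive at some time. In (b), the continuous function $V\cdot F$ has a positive minimum on the set, so staying there would make the bounded function $f$ grow without bound. ∎

### A.2 Stability

The next two lemmas prove Proposition 1.

**Lemma 2.** *Every stable state is a strict equilibrium.*

*Proof.* Let $p$ be stable. For every $q\ne p$ close to $p$, inequality (1) and Lemma 1(a) give

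$$q\cdot F(p)\le f(q)<f(p)=p\cdot F(p).$$

Take any $k$ in the support of $p$ and any $j\neq k$. Choosing $q=p+\varepsilon(e_j-e_k)$ with small $\varepsilon>0$ gives $F_j(p)<F_k(p)$. So each group in the support is strictly fitter than every other group. Only one group can have this property, and hence $p$ is a strict equilibrium. ∎

**Lemma 3.** *Every strict equilibrium $e_k$ is stable.*

*Proof.* By continuity, there are $\gamma>0$ and $\delta\in(0,1)$ such that $F_k-F_j\ge\gamma$ for all $j\ne k$ on the set $N=\{p\in\Delta:1-p_k\le\delta\}$. By (R), no point of $N\setminus\{e_k\}$ is fixed. Let $g(p)=f(e_k)-f(p)$. Since $f(e_k)\ge F_k(p)$ by (1),

$$g(p)\;\ge\;\sum_j p_j\big(F_k(p)-F_j(p)\big)\;\ge\;\gamma(1-p_k)\qquad\text{for }p\in N. \tag{3}$$

Consider a trajectory starting so close to $e_k$ that $p^0\in N$ and $g(p^0)<\gamma\delta$. By Lemma 1, $g$ never increases. Thus (3) prevents $1-p^t_k$ from reaching $\delta$, and the trajectory stays in $N$. By Lemma 1(b), it cannot stay in $N\cap\{g\ge\varepsilon\}$ for any $\varepsilon>0$. Hence $g(p^t)\to0$, and (3) gives $p^t\to e_k$. ∎

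### A.3 Proof of Theorem 1

Lemma 1 gives claim 1. Lemma 2 gives claim 3 and the instability in claim 4.

For existence, choose $k$ maximizing $f(e_k)$. For every $j\ne k$, inequality (1) gives

$$F_j(e_k)\le f(e_j)\le f(e_k)=F_k(e_k).$$

Equality throughout would make $h_{e_k}$ optimal for both $j$ and $k$ with equal accuracy, contrary to (D). So $e_k$ is a strict equilibrium, and it is stable by Lemma 3.

One example settles the two remaining assertions. On $[0,1]$, let group 1 have density $2x$ and label $+1$, and let group 2 have density $2(1-x)$ and label $-1$. Let $\mathcal H$ consist of the rules "predict $+1$ if and only if $x\ge\theta$", for $\theta\in[0,1]$. Predicting $+1$ at $x$ is optimal exactly when $p_1x\ge p_2(1-x)$, that is, when $x\ge p_2$. So the unique optimal threshold is $\theta=p_2$, condition (D) holds, and

$$F(p)=(1-p_2^2,\;1-p_1^2).$$

Both vertices are strict equilibria, and so are stable under every admissible dynamic, such as the replicator dynamic $V_k=p_k(F_k-f)$. The state $(\frac12,\frac12)$ is an equilibrium supported on both groups. ∎

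## Appendix B: Further Discussion of the Definitions

This appendix checks other readings of the hypotheses and of the word "stable".

### B.1 Distinct Oracle Classifiers

The proof in [1] uses distinctness to mean that no optimal classifier is shared by two groups, which implies (D) at once. One could instead require only that the *selected* classifiers $h_{e_1},\dots,h_{e_K}$ differ, with ties broken consistently by a fixed order on $\mathcal H$. This also implies (D).

Indeed, suppose some classifier is optimal for groups $j\ne k$, with accuracy $M$ on both. At a state $p$ strictly between $e_j$ and $e_k$, we have $f(p)\ge M$ and $F_j(p),F_k(p)\le M$, so $F_j(p)=F_k(p)=M$. By continuity, the same holds at both endpoints. Then $h_{e_j}$ and $h_{e_k}$ are each optimal for both groups, and consistent tie-breaking makes them equal.

### B.2 Asymptotic and Evolutionary Stability

A state is *Lyapunov stable* if trajectories that start sufficiently close to it remain as close as desired. It is *asymptotically stable* if it also attracts its neighbors. In the proof of Lemma 3, inequality (3) gives $1-p_k^t\le g(p^0)/\gamma$ for all $t$. Strict equilibria are therefore fixed points and are asymptotically stable. By Lemma 2, no other state is asymptotically stable.

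A state $p$ is *evolutionarily stable* if $(q-p)\cdot F(q)<0$ for all nearby $q\ne p$. Strict equilibria satisfy this by the second inequality in (3). Conversely, the condition and (2) give $q\cdot F(p)<p\cdot F(p)$ for all nearby $q\neq p$, so $p$ is a strict equilibrium as in Lemma 2.

### B.3 Stability Without Attraction

A mixed equilibrium fails even to be Lyapunov stable, unless its classifier remains optimal for all nearby mixtures of the same groups. This follows from the next statement.

**Proposition 2.** *Let $p^*$ be an equilibrium with support $S$. Let $q$ be a state supported within $S$ at which $h_{p^*}$ is not optimal. Then every trajectory from $q$ satisfies $\inf_t\min_{k\in S}p_k^t=0$.*

*Proof.* We have $f(q)>q\cdot F(p^*)=f(p^*)$. If $r$ is a fixed point whose support contains $S$, then (R) and (1) give $f(r)=p^*\cdot F(r)\le f(p^*)$. So for each $\varepsilon>0$, the compact set

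$$\{p\in\Delta: f(p)\ge f(q),\ \ p_k\ge\varepsilon\text{ for all }k\in S\}$$

has no fixed point. By Lemma 1, the trajectory cannot stay in this set, although it always satisfies the first constraint. ∎

The exception is impossible when $f$ is strictly convex, but it can occur under the stated assumptions of [1]. Restrict the example of Appendix A.3 to $[0,\frac13)\cup[\frac23,1]$, with densities $3x$ and $3(1-x)$. The threshold $p_2$ is still optimal, $F$ is continuous, and the groups share no optimal classifier. For $p_2\in[\frac13,\frac23]$ we have $F=(\frac56,\frac56)$, so $V\cdot F=0$, and (P) forces $V=0$. The state $(\frac12,\frac12)$ is then Lyapunov stable, but does not attract its neighbors.

Attraction is thus an essential part of the definition of stability in Theorem 1. The example also shows that distinct oracle classifiers do not make $f$ strictly convex or confine its non-strict local maximizers to vertices, as intermediate steps in [1] assert. The proof in Appendix A uses neither property.
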